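\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Lcirc}{\mathcal{L}_{\mathrm{CIRC}}}
\newcommand{\CIRC}{\mathrm{CIRC}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ab}{\mathit{Ab}}
\newcommand{\Pol}{\mathrm{P}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SigmaP}[1]{\Sigma^P_{#1}}
\newcommand{\PiP}[1]{\Pi^P_{#1}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\mv}[2]{\langle #1;#2\rangle}

\title{Lower Bounds for Translating between Nested Circumscription and
Nested Abnormality Theories without Auxiliary Letters}
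\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested abnormality theories (NATs) and the language $\Lcirc$ of nested
circumscription are both PSPACE-complete, and each embeds into the other
with the help of auxiliary letters. Cadoli, Eiter and Gottlob, who
established this, raised the issue of translations that keep the alphabet
and the models. We prove lower bounds for such translations in both
directions. Unless the Polynomial Hierarchy collapses, $\Lcirc$ formulas
have no equivalent NATs of polynomial size, at any nesting depth, and even
forgetting a single letter of a NAT can require superpolynomial size.
Conversely, unnested NATs have no equivalent $\Lcirc$ formulas of
polynomial size, provided that $\SigmaP{2}$ is hard on average for circuits
with SAT gates. A polynomial-time translation into $\Lcirc$ exists exactly
if $\Pol=\PSPACE$, and one into NATs exactly if $\SigmaP{2}=\PSPACE$. In the
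first-order case, the two formalisms are incomparable in expressive power,
with no assumption. On the positive side, logarithmically many auxiliary
letters suffice to embed $\Lcirc$ into NATs. The size bounds are obtained
by sampling a hard function with the Nisan--Wigderson generator.
\end{abstract}

\section{Introduction}

Circumscription \cite{McC} formalizes common-sense reasoning by keeping
only those models of a theory in which selected predicates are minimal. Two
formalisms allow this operation to be iterated. In Lifschitz's \emph{nested
abnormality theories} (NATs) \cite{Lif}, a knowledge base is a hierarchy of
blocks, each of which minimizes its own local abnormality letters. The
language $\Lcirc$ of Cadoli, Eiter and Gottlob \cite{CEG} has no local
letters, but it closes propositional logic under circumscription and all
Boolean connectives.

By the results of \cite{CEG}, model checking and inference are
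PSPACE-complete for both formalisms, and each can be embedded into the
other in polynomial time. The embeddings, however, enlarge the alphabet.
The first question posed in \cite{CEG} distinguishes this liberal kind of
embedding from a \emph{strict} one, which preserves alphabet and models.
Only the liberal version is settled there. The authors remark, without
proof, that auxiliary letters ``seem indispensable'' for going from NATs to
$\Lcirc$. For the other direction they indicate a detour through quantified
Boolean formulas (QBFs), and note that a direct embedding is not obvious.

Strict translations are the basis on which Gogic \emph{et al.}\ \cite{GKPS}
compare representation languages. A lower bound for them is usually derived
from a difference in the complexity of model checking, and here there is no
such difference. We address the following questions:

\begin{itemize}
\item Can the embeddings be made strict in polynomial time? If not, do
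strict translations of polynomial size at least exist?
\item How many auxiliary letters are enough?
\item What happens in first-order logic, for which NATs were designed?
\end{itemize}

Our main results are as follows. As in \cite{Lif}, abnormality letters are
bound variables and do not belong to the alphabet. A NAT may use any number
of them.

\begin{enumerate}
\item[(1)] Unless the Polynomial Hierarchy (PH) collapses, there is no
strict translation of polynomial size from $\Lcirc$ into NATs
(Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The hard formulas do
have small NATs with \emph{one} auxiliary letter. Hence, under the same
assumption, NATs are not closed within polynomial size under forgetting one
letter. This also holds for disjunction with one letter and for negation.
The blow-up is exponential under a stronger assumption.

\item[(2)] If $\SigmaP{2}$ is hard on average for circuits with SAT gates,
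there is no strict translation of polynomial size from NATs into $\Lcirc$
(Theorem~\ref{thm:converse}). This holds already for unnested NATs, and it
persists if the alphabet may grow by any constant factor. Under the
assumptions of (1) and (2), the two formalisms are thus incomparable in
succinctness.

\item[(3)] A strict polynomial-time translation from NATs into $\Lcirc$
exists iff $\Pol=\PSPACE$, which settles the remark of \cite{CEG} quoted
above. One from $\Lcirc$ into NATs exists iff $\SigmaP{2}=\PSPACE$
(Theorem~\ref{thm:time}).

\item[(4)] There is a direct polynomial-time embedding of $\Lcirc$ into
NATs that uses $\log_2 m+O(1)$ auxiliary letters for formulas of size $m$
(Theorem~\ref{thm:embed}).

\item[(5)] In the first-order case, without auxiliary symbols, each
formalism defines a class of structures that the other cannot define at all
(Theorem~\ref{thm:fo}). This is unconditional.
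\end{enumerate}

As side results, we show that validity of NATs is only $\PiP{3}$-complete
even for unbounded nesting, and that $\Lcirc$ simulates Boolean circuits
without auxiliary letters.

The idea behind (1) is that a block can only delete models of the blocks
inside it. A NAT therefore stores its intermediate results in its own
countermodels. If these lie in a short known list, the NAT can be evaluated
with a $\SigmaP{2}$ oracle, however deeply it is nested. The difficulty is
that a short list holds only a tiny part of a PSPACE-complete problem, and
different parts are translated into unrelated NATs. We overcome this by
choosing the parts with the generator of Nisan and Wigderson \cite{NW}. If
every part had a small NAT, then the whole problem could be reconstructed.

The paper is organized as follows. Section~\ref{sec:prelim} fixes notation.
Sections~\ref{sec:lcirc} and~\ref{sec:nat} study what $\Lcirc$ and NATs can
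do over a given alphabet, and Section~\ref{sec:lower} derives the lower
bounds. Section~\ref{sec:further} treats clausal and first-order theories.
Section~\ref{sec:comparison} discusses related work, and
Section~\ref{sec:conclusion} lists open issues.

\section{Preliminaries}
\label{sec:prelim}

An \emph{alphabet} is a finite nonempty set $V$ of letters, and an
\emph{interpretation} is a set $M\subseteq V$, also viewed as a bit string.
A \emph{countermodel} is an interpretation that is not a model. Logarithms
are to base~2.

The formulas of $\Lcirc$ over $V$ are built from the letters of $V$ by
$\neg$, $\land$, and $\CIRC(\varphi;P;Z)$, where $P,Z\subseteq V$ are
disjoint. Other connectives and the constants are abbreviations. Write
$N<_{P;Z}M$ if $N\cap P\subsetneq M\cap P$ and $N,M$ agree outside
$P\cup Z$. Then $M\models\CIRC(\varphi;P;Z)$ iff $M\models\varphi$ and no
$N<_{P;Z}M$ satisfies $\varphi$.

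A \emph{block} over $V$ has the form $B=\{C:\theta,B_1,\ldots,B_r\}$,
$r\ge0$. Here $C\subseteq V$, the $B_i$ are blocks over $V$, and $\theta$ is
a propositional formula over $V$ and a disjoint set $\Ab$ of
\emph{abnormality letters}. (Several formulas in a block are merged by
conjunction.) Let $R_B$ be the set of interpretations that satisfy all
$B_i$. Then $M\models B$ iff
\begin{equation}\label{eq:block}
M\in R_B\ \land\ \exists A\subseteq\Ab\,\Big[\theta(M,A)\land
\forall N\in R_B\ \forall A'\subsetneq A\,
\big(N\setminus C=M\setminus C\to\neg\theta(N,A')\big)\Big].
\end{equation}
We call such an $A$ a \emph{witness} for $M$. Condition (\ref{eq:block})
spells out the formula
\[
\sigma(B)=\exists\Ab\,\CIRC\big(\theta\land\sigma(B_1)\land\cdots\land
\sigma(B_r);\Ab;C\big)
\]
of \cite{Lif,CEG}. Note that $\{\emptyset:\theta\}$ is equivalent to
$\exists\Ab\,\theta$. A \emph{NAT} $\T$ is a finite list $B_1,\ldots,B_r$ of
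blocks, read as their conjunction. It is equivalent to the block
$\{\emptyset:\top,B_1,\ldots,B_r\}$. It is \emph{flat} if none of its blocks
contains another block.

The \emph{size} $\|\cdot\|$ of a formula or NAT is the number of bits in a
standard encoding, which includes the alphabet.

\begin{definition}
A formula or NAT over $V'\supseteq V$ \emph{represents} one over $V$ if the
models of the latter are exactly the sets $M\cap V$ for models $M$ of the
former. The letters in $V'\setminus V$ are \emph{auxiliary}. If $V'=V$, the
two are \emph{equivalent}. A translation is \emph{strict} if its output is
always equivalent to its input.
\end{definition}

\subsection{Complexity classes}

A \emph{$\Sigma_i$-circuit} is a Boolean circuit with oracle gates for a
fixed $\SigmaP{i}$-complete problem. Its size counts gates and wires. Thus
$\Sigma_0$-circuits are ordinary circuits, and $\Sigma_1$-circuits have SAT
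gates. We use three standard facts.

\begin{enumerate}
\item[(F1)] The length-$n$ part of a language in PSPACE is defined by a QBF
with $n$ free letters that is computable in time $n^{O(1)}$. For a language
in $\SigmaP{2}$, the QBF can be taken of the form $\exists X\forall Y\psi$.

\item[(F2)] Approximate counting \cite{Sto,JVV}, relativized and with the
random bits fixed: for every $\Sigma_i$-circuit $G(y,d)$ of size $t$, some
$\Sigma_{i+1}$-circuit of size $t^{O(1)}$ maps each $y$ to a number within a
factor $\sqrt2$ of $|\{d: G(y,d)=1\}|$.

\item[(F3)] If all languages in PSPACE have $\Sigma_3$-circuits of
polynomial size, then $\mathrm{PH}=\SigmaP{5}$. This follows from the
Karp--Lipton theorem \cite{KL} relative to a $\SigmaP{3}$-complete oracle.
\end{enumerate}

One of our results needs the following average-case, non-uniform version of
$\SigmaP{2}\neq\Delta^P_2$.

\begin{enumerate}
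\item[(AV)] There are $L\in\SigmaP{2}$ and $c>0$ such that every
polynomial-size family of $\Sigma_1$-circuits differs from $L$ on more than
a fraction $n^{-c}$ of the inputs of length $n$, for infinitely many $n$.
\end{enumerate}

\section{Language $\Lcirc$}
\label{sec:lcirc}

\subsection{Simulating quantifiers}

We start from a device of Eiter and Gottlob \cite{EG}, which is also used
in \cite{CEG}. For a letter $p\notin Z$, let
\[
\mv{p}{Z}\psi=\neg\CIRC(p\lor\psi;\{p\};Z).
\]
If $p\in M$, then $M\models\mv{p}{Z}\psi$ iff $\psi$ has a model $N$ with
$p\notin N$ that agrees with $M$ outside $Z\cup\{p\}$. The operator thus
quantifies over $Z$, but it uses up the true letter $p$. A second letter
lets us restore it.

\begin{lemma}\label{lem:quant}
Let $\Phi$ be built from letters by connectives, $\CIRC$, and quantifiers
$\exists Z$, where a letter may be quantified repeatedly. Let $u,v$ not
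occur in $\Phi$. Obtain $\Phi^\#\in\Lcirc$ by recursively replacing each
subformula $\exists Z\psi$ with
\[
\mv{u}{Z\cup\{v\}}\big(v\land\mv{v}{\{u\}}(u\land\psi^\#)\big).
\]
Then $\Phi^\#$ is computable in polynomial time, and it agrees with $\Phi$
on every $M$ with $u\in M$ and $v\notin M$.
\end{lemma}

\begin{proof}
No subformula is duplicated, which gives the time bound. Call $M$
\emph{good} if $u\in M$ and $v\notin M$, and use induction on $\Phi$. A
circumscription in $\Phi$ fixes $u$ and $v$, so it compares good
interpretations only with good ones. At a good $M$, the displayed formula
chooses values for $Z$ while making $u$ false and $v$ true, and then makes
$v$ false and $u$ true. Hence it holds iff $\psi^\#$ has a good model that
agrees with $M$ outside $Z$.
\end{proof}

In particular, a NAT $\T$ is represented by
$u\land\neg v\land\sigma(\T)^\#$. This takes $|\Ab|+2$ auxiliary letters,
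whereas the embedding in \cite{CEG} takes a new copy of $\Ab$ for each
block. The next consequence supplies our hard instances.

\begin{corollary}\label{cor:qbf}
From a QBF $\Phi$ with a possibly empty set $J$ of free letters, one can
compute in polynomial time a formula $\varphi_\Phi\in\Lcirc$ whose
countermodels are exactly the sets $I\cup\{u\}$ with $I\subseteq J$ and
$I\not\models\Phi$.
\end{corollary}

\begin{proof}
Let $Y$ be the set of bound letters, renamed to be disjoint from $J$. Over
the alphabet $J\cup Y\cup\{u,v\}$, take
$\varphi_\Phi=\big(u\land\neg v\land\bigwedge_{y\in Y}\neg y\big)\to\Phi^\#$.
\end{proof}

\subsection{Formulas without auxiliary letters}

Logarithmically many letters can be borrowed from the alphabet itself. This
is enough to evaluate a circuit, if bound variables are reused in the
manner familiar from bounded-variable logics \cite{Var}.

\begin{proposition}\label{prop:circuit}
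A Boolean circuit with inputs $V$ can be transformed in polynomial time
into an equivalent $\Lcirc$ formula over $V$.
\end{proposition}

\begin{proof}
We may assume that the circuit has $t\ge2$ nodes, each of which is a source
(an input or a constant) or a NAND gate. Let $r=\lceil\log t\rceil$. If
$|V|\le 2r+2$, use the disjunctive normal form. Otherwise, choose for each
$p\in V$ a set $U_p\subseteq V\setminus\{p\}$ of $2r+2$ letters. Split it
into $u$, $v$ and two lists $G,G'$ of length $r$, whose values name nodes.

For $b\subseteq U_p$, consider the circuit in which input $p$ is set to true
and the inputs $U_p$ are set according to $b$. Let $\lambda(G)$ say that $G$
names a source with value true in this circuit. It is a propositional
formula in $G$ and $V\setminus(U_p\cup\{p\})$. Let $\eta(G,G')$ say that
node $G'$ feeds into node $G$. Put $\gamma_0=\bot$ and
\[
\gamma_{i+1}=\lambda(G)\lor\exists G'\big(\eta(G,G')\land
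\exists G\,(G=G'\land\neg\gamma_i)\big).
\]
By induction, $\gamma_i$ gives the value of node $G$ whenever the height of
this node is less than $i$. By Lemma~\ref{lem:quant}, the formula
\[
p\land(U_p=b)\land\mv{p}{U_p}\big(u\land\neg v\land
(G=\text{output node})\land\gamma_t^\#\big)
\]
holds in $M$ iff $p\in M$, $M\cap U_p=b$, and the given circuit accepts $M$.
Take the disjunction of these $O(|V|t^2)$ formulas, and add the disjunct
$\bigwedge_{p\in V}\neg p$ if the circuit accepts $\emptyset$.
\end{proof}

We shall exploit two limitations of $\Lcirc$.

\begin{proposition}\label{prop:eval}
For $\varphi\in\Lcirc$ over $V$, (i) $\emptyset\models\varphi$ is decidable
in polynomial time, and (ii) the models of $\varphi$ can be listed in time
$2^{O(|V|)}\|\varphi\|^{O(1)}$.
\end{proposition}

\begin{proof}
No interpretation lies below $\emptyset$, so for (i) each
$\CIRC(\psi;P;Z)$ can be replaced by $\psi$. For (ii), compute the truth
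tables of all subformulas bottom up.
\end{proof}

\section{Nested Abnormality Theories}
\label{sec:nat}

\subsection{Embedding $\Lcirc$ into NATs}

Although blocks cannot be negated, a block can delete one interpretation
because another one is still present. We use the usual encoding of truth
values by pairs of minimized letters. Given abnormality letters $p^+,p^-$
for each $p\in V$, the \emph{code} of $M\subseteq V$ is
\[
\code{M}=\{p^+:p\in M\}\cup\{p^-:p\in V\setminus M\}.
\]
Codes are nonempty and pairwise incomparable under inclusion.

\begin{lemma}\label{lem:elim}
Let $\alpha(M)$ and $E(M,N)$ be propositional formulas over one and two
copies of $V$, respectively. One can compute in polynomial time a formula
$\theta$ with the following property. For every block $B$, the models of
$\{V:\theta,B\}$ are the models of $B$, except for those $M\models\alpha$
such that $E(M,N)$ holds for some model $N$ of $B$ with $N\not\models\alpha$.
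\end{lemma}

\begin{proof}
Take two more abnormality letters $d,e$, and let $\theta(N,A)$ hold iff
\begin{enumerate}
\item[(a)] $N\models\alpha$ and $A=\code{N}\cup\{e\}$, or
\item[(b)] $N\not\models\alpha$ and $A=\code{M}$ for some $M$ with
$E(M,N)$, or
\item[(c)] $N\not\models\alpha$ and $A=\{d\}$.
\end{enumerate}
This is a short propositional formula, since in (b) the set $M$ can be read
off the letters $p^+$. A model of $B$ that falsifies $\alpha$ has the
witness $\{d\}$, as $A=\emptyset$ is never permitted. For a model
$M\models\alpha$ of $B$, the only candidate is $\code{M}\cup\{e\}$. The only
proper subset of it that $\theta$ can permit is $\code{M}$, through (b).
This happens for some $N\models B$ exactly in the case stated.
\end{proof}

We now give each subformula its own copy of the space of interpretations,
selected by an address.

\begin{theorem}\label{thm:embed}
Let $\varphi\in\Lcirc$ be a formula over $V$ whose syntax tree has $t$
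nodes. One can compute in polynomial time a NAT $\T_\varphi$ over
$V\cup U\cup\{w\}$, where $|U|=\lceil\log 3t\rceil$, that is equivalent to
\[
\neg w\land\Big(\varphi\lor\bigvee_{p\in U}p\Big).
\]
Adding the block $\{\emptyset:\bigwedge_{p\in U}\neg p\}$ gives a NAT
$\T'_\varphi$ that represents $\varphi$, and in whose models all auxiliary
letters are false.
\end{theorem}

\begin{proof}
We first define sets $H_1,\ldots,H_\ell$, where $\ell\le3t$ and $H_\ell$ is
the set of models of $\varphi$, by equations
\[
H_i=\{M\subseteq V: M\models\beta_i,\text{ and there are no $j<i$ and
$N\in H_j$ with }E_{ij}(M,N)\}
\]
with propositional formulas $\beta_i$ and $E_{ij}$. Unless specified
otherwise, $\beta_i=\top$ and $E_{ij}=\bot$. Process the subformulas of
$\varphi$ bottom up.
\begin{itemize}
\item For a letter $p$, take $\beta_i=p$.
\item For $\neg\psi$, let $E_{ij}$ be $M=N$, where $j$ is the index of
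$\psi$.
\item For $\psi\land\chi$, first add equations for $\neg\psi$ and
$\neg\chi$. Let $E_{ij}$ be $M=N$ for both of their indices $j$.
\item For $\CIRC(\psi;P;Z)$, first add an equation for $\neg\psi$. Let
$E_{ij}$ be $M=N$ for the index $j$ of $\neg\psi$, and $N<_{P;Z}M$ for the
index $j$ of $\psi$.
\end{itemize}

Choose distinct addresses $a_1,\ldots,a_\ell\subseteq U\cup\{w\}$ such that
$a_\ell=\emptyset$ and $w\in a_i$ for $i<\ell$. Let $\alpha_i$ say that the
true letters of $U\cup\{w\}$ are exactly those in $a_i$. Start with
$B_0=\{\emptyset:\bigwedge_i(\alpha_i\to\beta_i)\}$. Obtain $B_i$ from
$B_{i-1}$ by Lemma~\ref{lem:elim} over the extended alphabet, with
$\alpha=\alpha_i$ and
\[
E(M,N)=\bigvee_{j<i}\big(\alpha_j(N)\land E_{ij}(M\cap V,N\cap V)\big).
\]
Step $i$ deletes only interpretations with address $a_i$. By induction on
$i$, we have $M\cup a_j\models B_i$ iff $M\in H_j$, for all $j\le i$ and
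$M\subseteq V$. Let $\T_\varphi$ consist of $B_\ell$ and
$\{\emptyset:\neg w\}$. An interpretation with address $\emptyset$ is a
model iff it satisfies $\varphi$. Any other interpretation without $w$ has
none of the addresses $a_i$ and is never deleted. Each $B_i$ contains
$B_{i-1}$ once, so the construction is polynomial.
\end{proof}

\begin{example}
For $\varphi=\neg p$, ignore $U$ and take $a_1=\{w\}$, $a_2=\emptyset$. The
block $B_0$ amounts to $w\to p$ and has the models $\emptyset$, $\{p\}$,
$\{p,w\}$. The block $B_2$ deletes $\{p\}$, because $\{p,w\}$ is present.
Finally $\neg w$ deletes $\{p,w\}$, and $\emptyset$ remains.
\end{example}

At the second level of PH, neither nesting nor auxiliary letters are
needed. The proof adapts the saturation technique of \cite{EG}.

\begin{lemma}\label{lem:flat}
A QBF $\Phi=\exists X\forall Y\psi$ with free letters $V$ can be transformed
in polynomial time into an equivalent flat NAT over $V$ with two blocks.
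\end{lemma}

\begin{proof}
Use codes over $V\cup X$, and treat the letters of $Y$ and a new letter $e$
as abnormality letters. Fix $N_0\subseteq V$, and let $\theta(N,A)$ hold iff
\begin{enumerate}
\item[(a)] $A=\code{N\cup x}\cup Y\cup\{e\}$ for some $x\subseteq X$, or
\item[(b)] $N=N_0$ and $A=\code{M\cup x}\cup y$ for some $M\subseteq V$,
$x\subseteq X$, $y\subseteq Y$ with $\neg\psi(M,x,y)$.
\end{enumerate}
Consider the block $\{V:\theta\}$. The sets of type (a) are pairwise
incomparable, and $\code{M\cup x}\cup Y\cup\{e\}$ contains a set of type (b)
iff $\exists Y\neg\psi(M,x,Y)$. So $M\ne N_0$ has a witness iff
$M\models\Phi$. The interpretation $N_0$ always has a witness: a minimal set
of type (b) if there is one, and otherwise any of its sets of type (a). The
models of the block are thus $N_0$ and the models of $\Phi$. Take the two
blocks for $N_0=\emptyset$ and $N_0=V$.
\end{proof}

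\subsection{NATs with few countermodels}

The NAT $\T_\varphi$ computes with the interpretations that contain $w$, and
discards them at the end. We next show that a NAT cannot benefit much from
nesting without such a supply of countermodels. Let $\T^\flat$ be the flat
NAT that has a block $\{C:\theta\}$ for each block $\{C:\theta,\ldots\}$
occurring in $\T$ at any depth.

\begin{lemma}\label{lem:few}
\begin{enumerate}
\item[(i)] Given a NAT $\T$ and a list of interpretations that includes all
its countermodels, one can determine the countermodels in polynomial time
with a $\SigmaP{2}$ oracle.
\item[(ii)] Either $\T$ and $\T^\flat$ are both valid, or they have a common
countermodel.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:block}), a countermodel of any block occurring in $\T$ is a
countermodel of $\T$.

(i) Process the blocks bottom up. When $B$ is reached, the complement of
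$R_B$ is known as an explicit sublist of the given list. Membership in $R_B$
is then decidable in polynomial time, so (\ref{eq:block}) is a $\SigmaP{2}$
question. Ask it for each $M$ in the list.

(ii) If all blocks inside $B=\{C:\theta,\ldots\}$ are valid, then $B$ is
equivalent to $\{C:\theta\}$. If $\T$ is valid, this applies to all its
blocks, and so $\T^\flat$ is valid. Otherwise it applies to an innermost
block that is not valid, and any countermodel of that block will do.
\end{proof}

\begin{corollary}
Deciding whether a given NAT is valid is $\PiP{3}$-complete, with no bound
on the nesting depth.
\end{corollary}

\begin{proof}
By (\ref{eq:block}), model checking for flat NATs is in $\SigmaP{2}$. So
membership follows from Lemma~\ref{lem:few}(ii). Hardness follows from
Lemma~\ref{lem:flat}.
\end{proof}

In contrast, validity in $\Lcirc$ and satisfiability of NATs are
PSPACE-complete \cite{CEG}.

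\section{Lower Bounds for Strict Translations}
\label{sec:lower}

\subsection{Polynomial time}

\begin{theorem}\label{thm:time}
(i) A strict polynomial-time translation from NATs into $\Lcirc$ exists iff
$\Pol=\PSPACE$. (ii) A strict polynomial-time translation from $\Lcirc$ into
NATs exists iff $\SigmaP{2}=\PSPACE$.
\end{theorem}

\begin{proof}
$(\Leftarrow)$ Model checking is in PSPACE for both formalisms \cite{CEG}.
In (i), we can therefore compute a circuit for the models of a given NAT and
apply Proposition~\ref{prop:circuit}. In (ii), we can compute by (F1) an
$\exists\forall$-QBF for the models of a given formula and apply
Lemma~\ref{lem:flat}.

$(\Rightarrow)$ Let $\Phi$ be a QBF without free letters. If $\Phi$ is true,
then $\varphi_\Phi$ is valid. Otherwise, its only countermodel is $\{u\}$.

For (i), note that $\{u\}\models\T_{\varphi_\Phi}$ iff $\Phi$ is true.
Condition (\ref{eq:block}) treats the two truth values of a letter of the
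alphabet alike. Hence, after replacing $u$ by $\neg u$ in all formulas
$\theta$, the NAT has the model $\emptyset$ iff $\Phi$ is true. Translate it
and apply Proposition~\ref{prop:eval}(i).

For (ii), translate $\varphi_\Phi$ into a NAT $\T$. By
Lemma~\ref{lem:few}(ii), $\Phi$ is true iff $\{u\}\models\T^\flat$, which is
a $\SigmaP{2}$ question.
\end{proof}

The lower bound in (i) remains valid if the formula may mention further
letters on which its truth value does not depend. It thus also covers the
convention of \cite{CEG}, where $\Ab$ is counted as part of the alphabet.

These arguments say nothing about size, since the instances used have very
short translations that are merely hard to find. For size we need another
tool.

\subsection{Sampling a hard function}

We recall the generator of \cite{NW}. Let $f:\{0,1\}^h\to\{0,1\}$ and
$1\le k\le h$, and let $q$ be the least prime with $q\ge h$. For
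$I=(I_1,\ldots,I_k)\in\{0,1\}^k$, let $g_I(t)=\sum_j I_jt^{j-1}\bmod q$. A
\emph{seed} is a Boolean matrix $z$ with rows $0,\ldots,h-1$ and columns
$0,\ldots,q-1$. It determines the \emph{sample}
\[
f_z:\{0,1\}^k\to\{0,1\},\qquad
f_z(I)=f\big(z[0,g_I(0)],\ldots,z[h-1,g_I(h-1)]\big).
\]
Distinct strings $I$ give distinct polynomials of degree less than $k$, so
they read fewer than $k$ common entries of $z$. The argument of $f$ is
computable from $z$ and $I$ in time $h^{O(1)}$.

The next lemma says that $f$ is easy on average if all its samples can be
compressed. Its proof combines the reconstruction argument of \cite{NW} with
the halving strategy of on-line learning \cite{Lit}.

\begin{lemma}\label{lem:nw}
Let $D$ be a $\Sigma_i$-circuit of size $t$ with $s$ inputs and $2^k$
outputs. Suppose that for every seed $z$, the truth table of $f_z$ is an
output of $D$. Then some $\Sigma_{i+1}$-circuit of size $(t+2^k+h)^{O(1)}$
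computes $f$ on all but a fraction $2s/2^k$ of its inputs.
\end{lemma}

\begin{proof}
For a bit string $y$, let $c(y)$ be the number of $d\in\{0,1\}^s$ such that
$D(d)$ starts with $y$. Given a prefix $y$ of a truth table, estimate
$c(y0)$ and $c(y1)$ by (F2), and predict the next bit to be the one with the
larger estimate (0 in case of a tie). If $b$ is predicted and the next bit
is $b'\ne b$, then $c(yb')\le 2c(yb)$, and hence $c(yb')\le\frac23c(y)$.
Along the truth table of $f_z$, the count starts at $2^s$, never increases,
and stays positive. So there are at most $s/\log(3/2)\le2s$ wrong
predictions for each seed.

Hence there is a position $I$ at which, for a uniformly random seed, the
prediction is wrong with probability at most $2s/2^k$. Fix the entries of
$z$ that are not read by $I$ in such a way that this bound still holds. The
remaining $h$ entries form a uniformly random string $x$, and
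$f_z(I)=f(x)$. Each earlier bit $f_z(I')$ now depends on fewer than $k$ bits
of $x$, so it is computed by a lookup circuit of size $O(k2^k)$. Feed the
outputs of these fewer than $2^k$ circuits into the predictor for
position~$I$.
\end{proof}

\subsection{From $\Lcirc$ to NATs}

In what follows, $S$ is a nondecreasing function with $S(m)\ge m$.

\begin{theorem}\label{thm:main}
Suppose that at least one of the following holds for all $m$.
\begin{enumerate}
\item[(a)] Every $\Lcirc$ formula of size $m$ is equivalent to a NAT of size
at most $S(m)$.
\item[(b)] For every NAT $\T$ of size $m$ over $V\cup\{w\}$, where
$w\notin V$, the projection $\exists w\,\T$ is equivalent to a NAT over $V$
of size at most $S(m)$.
\item[(c)] For every NAT $\T$ of size $m$ and letter $w$ of its alphabet,
$\T\lor w$ is equivalent to a NAT of size at most $S(m)$.
\item[(d)] For every NAT $\T$ of size $m$, $\neg\T$ is equivalent to a NAT
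of size at most $S(m)$.
\end{enumerate}
Then every language in {\rm PSPACE} has $\Sigma_3$-circuits of size
$S(n^c)^{O(1)}$, where $c$ depends only on the language.
\end{theorem}

\begin{proof}
\emph{Step 1: small NATs with prescribed countermodels.} Each hypothesis
implies:
\begin{enumerate}
\item[$(*)$] For every QBF $\Phi$ with free letters $J$, there is a NAT of
size at most $S(\|\Phi\|^{O(1)})$ whose countermodels are exactly the sets
$I\cup\{u\}$ with $I\subseteq J$ and $I\not\models\Phi$.
\end{enumerate}
Indeed, by Corollary~\ref{cor:qbf} and Theorem~\ref{thm:embed}, these sets
are the countermodels of each of
\[
\varphi_\Phi,\qquad \exists w\,\T_{\varphi_\Phi},\qquad
\T_{\varphi_\Phi}\lor w,\qquad \neg\T'_{\neg\varphi_\Phi}.
\]

\emph{Step 2: the hard function.} Let $L\in\PSPACE$ and fix $n\ge2$. Let $r$
be the least power of two with $2^r\ge n+2$. Let $F$ be the field with $2^r$
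elements, represented by means of the first irreducible polynomial of degree
$r$. The polynomial
\[
\tilde L(x_1,\ldots,x_n)=\sum_{a\in L\cap\{0,1\}^n}\ \prod_{j=1}^n
(x_j+a_j+1)
\]
over $F$ has degree at most $n$, agrees with the characteristic function of
$L$ on $\{0,1\}^n$, and can be evaluated in polynomial space. For $x\in F^n$
and $0\le j<r$, let $f(x,j)$ be the $j$-th bit of $\tilde L(x)$. Thus $f$
has $h=nr+\log r$ input bits.

\emph{Step 3: compressing the samples.} Let $1\le k\le n$, and let $J$ be a
fixed set of $k$ letters. The map $(z,I)\mapsto f_z(I)$ is computable in
space $n^{O(1)}$. Applying (F1) and substituting constants for $z$, we
obtain for each sample a QBF with free letters $J$ and size $n^{O(1)}$. The
corresponding NAT from $(*)$ has size at most $S(n^c)$, where $c\ge1$
depends only on $L$. Crucially, this bound does not depend on $k$. Pad the
encodings of these NATs to length $s=S(n^c)+1$, and only now choose
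\[
\delta=\frac1{3(n+1)r},\qquad k=\lceil\log(2s/\delta)\rceil .
\]
Then $2^k=s^{O(1)}$. If $k>n$, a lookup table for $L$ has size $s^{O(1)}$
and we are done. So let $k\le n$.

Define a circuit $D$ on inputs $d\in\{0,1\}^s$ as follows. It reads $d$ as a
NAT and runs the algorithm of Lemma~\ref{lem:few}(i) with the list of all
$2^k$ sets $I\cup\{u\}$, $I\subseteq J$. It outputs 0 at position $I$ iff
$I\cup\{u\}$ is reported as a countermodel. If $d$ is ill-formed, or if its
NAT has countermodels outside the list, the output does not matter. Then $D$
is a $\Sigma_2$-circuit of size $s^{O(1)}$, and the truth table of every
sample is among its outputs. By Lemma~\ref{lem:nw}, a $\Sigma_3$-circuit of
size $s^{O(1)}$ computes $f$ on all but a fraction $\delta$ of its inputs.

\emph{Step 4: removing the errors.} We use the random self-reduction of
\cite{BF,Lip}. With $r$ copies of the circuit, we compute $\tilde L$ on all
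but a fraction $r\delta=1/(3(n+1))$ of $F^n$. Given $x\in\{0,1\}^n$, choose
$y\in F^n$ at random, and evaluate at $x+ty$ for $n+1$ distinct nonzero
$t\in F$. Each of these points is uniformly distributed, so all values are
correct with probability at least $2/3$. In that case, interpolation in $t$
yields $\tilde L(x)$. The majority of $O(n)$ independent trials errs with
probability less than $2^{-n}$. Hence some fixed choice of the random
vectors works for all $x$, which gives a $\Sigma_3$-circuit of size
$s^{O(1)}$ for $L$.
\end{proof}

\begin{corollary}\label{cor:main}
(i) Unless $\mathrm{PH}=\SigmaP{5}$, none of (a)--(d) holds with a
polynomial $S$. (ii) Suppose that, for some $\varepsilon>0$, some language
in {\rm PSPACE} has no $\Sigma_3$-circuits of size $2^{O(n^\varepsilon)}$.
Then there is $\gamma>0$ such that none of (a)--(d) holds with
$S(m)=2^{O(m^\gamma)}$.
\end{corollary}

\begin{proof}
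For (i), use (F3). For (ii), take $\gamma=\varepsilon/c$.
\end{proof}

In the NATs used for (b), the letter $w$ is false in every model. The
blow-up therefore arises already when a letter of known value is removed
from the alphabet. In the terms of \cite{DM}, NATs support neither singleton
forgetting nor conditioning within polynomial size, unless PH collapses.

\subsection{From NATs to $\Lcirc$}

\begin{theorem}\label{thm:converse}
Suppose that every flat NAT of size $m$ over $V$ is represented by an
$\Lcirc$ formula of size at most $S(m)$ with $O(|V|+\log S(m))$ auxiliary
letters. Then for every $L\in\SigmaP{2}$ there is a constant $c$ such that,
for all $n\ge2$ and $0<\delta\le1$, some $\Sigma_1$-circuit of size
$(S(n^c)/\delta)^{O(1)}$ decides $L$ on all but a fraction $\delta$ of the
inputs of length $n$. In particular, under {\rm(AV)}, $S$ is not bounded by
a polynomial.
\end{theorem}

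\begin{proof}
Let $f$ be the characteristic function of $L$ on $\{0,1\}^n$. By (F1), for
$1\le k\le n$ each sample $f_z$ is defined by an $\exists\forall$-QBF of
size $n^{O(1)}$. By Lemma~\ref{lem:flat}, it is defined by a flat NAT of
size at most $n^c$ over a fixed alphabet $J$ of only $k$ letters, where
$c\ge1$ depends only on $L$. Put $s=S(n^c)+1$ and
$k=\lceil\log(2s/\delta)\rceil$. If $k>n$, use a lookup table.

Otherwise, each sample is represented by an $\Lcirc$ formula that has a
padded encoding of length $s$ and an alphabet of $O(k+\log s)=O(k)$ letters.
Let $D$ map the encoding of a formula within this bound on the alphabet to
the truth table of its projection onto $J$, and all other strings to zeros.
By Proposition~\ref{prop:eval}(ii), $D$ is computed by an ordinary circuit
of size $2^{O(k)}$. Apply Lemma~\ref{lem:nw} with $i=0$.
\end{proof}

\begin{corollary}
If {\rm PH} does not collapse and {\rm(AV)} holds, then neither of $\Lcirc$
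and NATs has a strict translation of polynomial size into the other.
\end{corollary}

Some assumption is necessary in each direction. If
$\PSPACE\subseteq\SigmaP{2}/\poly$, then Lemma~\ref{lem:flat} gives
(a)--(d) with a polynomial $S$. If $\PSPACE\subseteq\Pol/\poly$, then by
Proposition~\ref{prop:circuit} all NATs have equivalent $\Lcirc$ formulas of
polynomial size.

\section{Further Issues}
\label{sec:further}

We turn to two settings in which no complexity assumption is needed.

\subsection{Clausal theories}

If all formulas of a NAT are in CNF, the embedding of \cite{CEG} produces a
formula built from clauses by $\land$ and $\CIRC$ alone. For this fragment,
the loss of auxiliary letters provably has exponential cost.

\begin{proposition}\label{prop:parity}
The interpretations of even cardinality over $n\ge2$ letters are the models
of a flat NAT with $O(n)$ clauses. Every equivalent formula built from
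clauses by $\land$ and $\CIRC$ has at least $2^{n-2}$ clauses.
\end{proposition}

\begin{proof}
Take $\{\emptyset:\theta\}$, where the CNF $\theta$ defines $ab_i$ as the
parity of the first $i$ letters and asserts $\neg ab_n$.

In an equivalent formula of the given kind, every subformula holds in all
even interpretations. So each clause excludes at most one interpretation,
since any larger subcube contains an even one. Circumscriptions with
$P=\emptyset$ have no effect and may be dropped. If no circumscription
remains, $2^{n-1}$ clauses are needed. Otherwise, take an innermost one,
$\CIRC(\psi;P;Z)$, and a letter $p\in P$. Each of the $2^{n-2}$ even
interpretations $M$ that contain $p$ is a minimal model of the CNF $\psi$.
Hence $\psi$ excludes each $M\setminus\{p\}$.
\end{proof}

\subsection{First-order case}

Consider first-order logic with equality over a finite vocabulary.
Sentences of $\Lcirc$ are built from first-order sentences by connectives
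and $\CIRC$, where $P$ lists predicate symbols and $Z$ lists predicate or
function symbols. In a block, $\theta$ is a first-order sentence that may
use abnormality predicates of any arities, and $C$ lists predicate or
function symbols. In (\ref{eq:block}), $M$ and $N$ are now structures with
the same universe, and $N\setminus C=M\setminus C$ means that they agree on
the symbols outside $C$.

We use two facts about the analytical hierarchy \cite{Rog}: $\Sigma^1_3$ is
closed under $\land$, $\lor$, number quantifiers and existential set
quantifiers, and some $\Pi^1_3$ set of natural numbers is not $\Sigma^1_3$.

\begin{theorem}\label{thm:fo}
(i) Over every finite vocabulary, some flat NAT is not equivalent to any
$\Lcirc$ sentence over that vocabulary. (ii) Over some finite vocabulary,
some $\Lcirc$ sentence is not equivalent to any NAT over that vocabulary,
even on countable structures.
\end{theorem}

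\begin{proof}
(i) Let $\theta$ say that $ab$ is a linear order without a greatest element.
Distinct linear orders on a set are incomparable under inclusion, so
$\{\emptyset:\theta\}$ defines the infinite structures. On structures in
which all predicates are empty, circumscription has no effect, and an
$\Lcirc$ sentence agrees with a first-order sentence. By compactness, no
first-order sentence defines infinity among these structures.

(ii) The vocabulary consists of $0,1,+,\times$, a constant $c$, unary
predicates $W_1,W_2,W_3$, and 0-ary predicates $u,v$. Let
$K\subseteq\mathbb N$ be a set that is not $\Sigma^1_3$ and is defined by
$\forall W_1\exists W_2\forall W_3\,\psi(n)$, with $\psi$ first-order. Let
$\Theta$ be the conjunction of $\forall W_1\exists W_2\forall W_3\,\psi(c)$
and the second-order Peano axioms, where induction is stated with $W_1$.
Lemma~\ref{lem:quant} holds for predicate quantifiers with the same proof.
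Put
\[
\varphi=\big(u\land\neg v\land\text{``$W_1,W_2,W_3$ are empty''}\big)
\to\neg\Theta^\#.
\]
Let $\mathcal N_n$ be the standard model of arithmetic with $c=n$, all $W_i$
empty, $u$ true and $v$ false. The Peano axioms are categorical, so the
countermodels of $\varphi$ are the isomorphic copies of the $\mathcal N_n$
with $n\in K$.

Suppose that $\varphi$ is equivalent to a NAT, written as a single block.
For each block $B$ occurring in it, let
$K_B=\{n:\mathcal N_n\not\models B\}$. The countermodels of $B$ are
countermodels of $\varphi$ and are closed under isomorphism. Hence they are
exactly the copies of the $\mathcal N_n$ with $n\in K_B$. We show by
induction that $K_B$ is $\Delta^1_3$. For the outermost block, this
contradicts $K_B=K$.

Let $B=\{C:\theta,B_1,\ldots,B_r\}$. By induction,
$K'=K_{B_1}\cup\cdots\cup K_{B_r}$ is $\Delta^1_3$. A structure $N$ with
universe $\mathbb N$ lies in $R_B$ iff it is not isomorphic to any
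$\mathcal N_n$ with $n\in K'$. This condition is arithmetical in $N$ and
$K'$, because the only possible isomorphism maps each $i$ to the value of
the $i$-th numeral in $N$. By (\ref{eq:block}), there is thus a $\Pi^1_2$
formula $\pi$ such that $n\in K_B$ iff $\pi(n,K')$. The condition $X=K'$ on
a set $X$ is $\Sigma^1_3$, as it can be written
\[
\forall i\,\big((i\notin X\lor i\in K')\land(i\in X\lor i\notin K')\big).
\]
Therefore $K_B=\{n:\exists X(X=K'\land\pi(n,X))\}$ and its complement
$\{n:\exists X(X=K'\land\neg\pi(n,X))\}$ are both $\Sigma^1_3$.
\end{proof}

\section{Comparison to Related Work}
\label{sec:comparison}

\subsection{Succinctness of representation languages}

Cadoli, Donini, Liberatore and Schaerf \cite{CDLS} relax the strict
translations of \cite{GKPS} by allowing a small circuit to translate
interpretations. They relate the resulting notion to the compilability class
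of model checking. In their sense, $\Lcirc$ and NATs are equally space
efficient: the embeddings of Sections~\ref{sec:lcirc} and~\ref{sec:nat} only
pad an interpretation with constants. Thus no argument that is invariant
under their reductions can give Theorems~\ref{thm:main}
and~\ref{thm:converse}.

The closest precedent concerns logic programs. Lifschitz and Razborov
\cite{LR} show that programs have no equivalent propositional formulas of
polynomial size unless $\Pol\subseteq\mathrm{NC}^1/\poly$. Shen and Zhao
\cite{SZ} show that parity requires canonical programs of exponential size,
and conclude incomparability under the same assumption.
Proposition~\ref{prop:parity} is in the spirit of the latter result. For the
full languages considered here, an easy function such as parity cannot be
used, since both languages simulate all Boolean circuits.

The combination of multilinear extensions with the Nisan--Wigderson
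generator is due to Babai \emph{et al.}\ \cite{BFNW}. Klivans and van
Melkebeek \cite{KvM} use hardness against oracle circuits to generate other
hard objects, such as rigid matrices. We claim no novelty for these tools or
for Lemma~\ref{lem:nw} as such. What makes them applicable to NATs is
Lemma~\ref{lem:few}, together with the fact that the size of the source
formula does not grow with the length of the sampled truth table.

\subsection{Theory curbing}

Curbing \cite{EGG} closes the minimal models of a formula under minimal
upper bounds. According to \cite{CEG}, it is more expressive than NATs as a
query language, unless $\mathrm{PH}=\PSPACE$. This advantage does not extend
to strict translations. If a model is a minimal upper bound of some set of
models collected so far, it is also one of the set of all collected models
below it. The closure can therefore be computed in time $2^{O(|V|)}$ times a
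polynomial. The proof of Theorem~\ref{thm:converse} uses no other property
of the target language. Hence, under (AV), flat NATs have no equivalent
curbed theories of polynomial size.

\section{Conclusion}
\label{sec:conclusion}

The polynomial-time equivalence of $\Lcirc$ and NATs established in
\cite{CEG} cannot be made strict unless $\Pol=\PSPACE$. Under the stated
assumptions, it fails in both directions even if translation time is
unlimited. The two directions fail for different reasons. An $\Lcirc$
formula has only its own letters to compute with, while a NAT passes
information between blocks only through its own countermodels. Some issues
remain open.

\begin{itemize}
\item Unless PH collapses, a polynomial-size embedding of $\Lcirc$ into NATs
needs at least one auxiliary letter, and logarithmically many suffice. We do
not know whether a constant number suffices for all formulas.

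\item We do not know whether (AV) can be replaced by the assumption that PH
does not collapse. Step~4 in the proof of Theorem~\ref{thm:main} is not
available here, because the multilinear extension of a $\SigmaP{2}$ language
is not known to be computable within PH.

\item A strict polynomial-size translation into NATs follows from
$\PSPACE\subseteq\SigmaP{2}/\poly$ and implies
$\PSPACE\subseteq\Delta^P_4/\poly$. An exact characterization, like the one
for polynomial time, is still missing.
\end{itemize}

\end{document}
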